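# Instance-Optimal Confidence Bounds for Password Guessing Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda_G$ be the total probability of the $G$ most likely passwords in an unknown distribution. Blocki and Liu showed how to bound $\lambda_G$ from $N$ samples, but their upper and lower bounds separate as $G$ approaches $N$. We determine, for each individual distribution, how much of this gap is unavoidable. We give a linear program whose bounds are as tight as those of any valid procedure that sees the frequency list of $(1-o(1))N$ samples, up to an additive error smaller than every power of $1/\log N$. The competing procedure may be tailored to the true distribution. One feasible region achieves this for every $G\le Ne^{(\ln\ln N)^2/3}$ and for every Lipschitz function of that part of the curve. The reason is structural: every feasible guessing curve is close to the curve of a genuine distribution whose frequency list is statistically indistinguishable from the true one. We extend the result to procedures that also consult password cracking models.

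## I. Introduction

An organization choosing a password hashing cost needs to know what fraction $\lambda_G$ of its accounts an ideal attacker can crack with $G$ guesses each. Blocki and Liu [1] gave confidence bounds on $\lambda_G$ that assume only independent samples. Their bounds nearly coincide for small $G$, but not in the range relevant to offline attacks. For the Yahoo! corpus [2], with $N\approx 6.9\times10^7$ and $G\approx 6.7\times10^7$, they obtain $61.76\%\le\lambda_G\le77.72\%$. They leave open how to narrow this gap and how best to compare two distributions, and they conjecture that better cracking models could help.

Worst-case theory does not settle these questions. For some distributions $\lambda_G$ cannot be estimated once $G$ is of order $N\log N$ [4], but this says little about the distribution at hand. Optimality up to logarithmic factors would also say little, since the whole worst-case advantage of linear programming over the empirical distribution is one logarithmic factor [6], [7].

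We therefore ask three questions. What are the tightest valid bounds at a given distribution? Can one procedure attain them at all distributions, without losing even a constant factor in sample size? What is the best way to use a cracking model?

### A. Our Contributions

**A characterization of the gap.** Call $\mathcal Q$ a *twin* of $\mathcal P$ if their frequency lists at sample size $(1-o(1))N$ are within $o(1)$ in total variation. A valid procedure using that many samples cannot exclude a twin. We prove a converse: our linear program excludes every guessing curve that is not close to the curve of a twin (Theorem 1). We assume nothing about the support or shape of $\mathcal P$.

**Optimal bounds.** Consequently the program matches every valid frequency-list procedure at every distribution, using $1+o(1)$ times as many samples (Corollary 2). This also gives optimal bounds on the benefit of key stretching and on the difference between two distributions.

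**Cracking models.** The same guarantee holds against procedures that know each password's approximate guessing number under fixed cracking models (Theorem 4).

These results are asymptotic. The error terms decay slowly, and we claim no numerical improvement on existing datasets.

### B. Related Work

**Linear programming for unseen elements:** The method goes back to Efron and Thisted [3]. Valiant and Valiant [4], [6] and Han, Jiao and Weissman [7] used it to estimate sorted distributions at optimal worst-case rates. The instance-optimality theorem of [6] concerns a different task, learning the labeled distribution. Our program is a variant of the one in [1], and our contribution is its analysis.

**Worst-case optimality:** The closest earlier result is [5], where linear programming duality shows that linear estimators are essentially optimal for a broad class of symmetric properties. Polyanskiy and Wu [8] develop this duality in general. These results fix one additive property and take the worst case over distributions. The canonical tester [9] and profile maximum likelihood [10] serve many properties at once, again with worst-case guarantees.

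**Instance optimality:** Benchmarks built from indistinguishable pairs are classical for confidence intervals [11]. For symmetric tests, Acharya et al. [12] show that competitive closeness testing needs polynomial overhead. Blanc, Canonne and Waingarten [13] obtain polylogarithmic overhead for uniformity testing. Han [14] shows that a universal plug-in estimator cannot remain optimal at very high accuracy.

**Techniques:** We borrow localization by an auxiliary sample from [7], Gaussian approximation of frequency lists from [4], the use of Hadamard's three-lines theorem from [15], and the Mineka coupling [16]. Han and Niles-Weed [17] compare unordered samples with i.i.d. mixtures. Their bounds do not tend to zero in our regime, so we compare two unordered samples directly.

## II. Attack Model and Notation

### A. Attacker Model

Passwords come from a countably infinite set. The attacker knows their distribution $\mathcal P$, with probabilities $p_1\ge p_2\ge\cdots$, and succeeds within $G$ guesses with probability $\lambda_G(\mathcal P)=\sum_{i\le G}p_i$.

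The defender sees the *frequency list* $(F_j)_{j\ge1}$ of an i.i.d. sample, where $F_j$ counts the passwords that occur exactly $j$ times. A possibly randomized function $\mathsf{LB}$ of the list is a *$\delta$-valid lower bound* for a quantity $\Psi$ if $\Pr_{\mathcal Q}[\mathsf{LB}\le\Psi(\mathcal Q)]\ge1-\delta$ for every distribution $\mathcal Q$. With random tie breaking, all model-free bounds of [1] are functions of the list.

### B. Notation

We write $\mu(\varphi)=\int\varphi\,d\mu$ and name functions by their formulas, so $\mu(x)=\int x\,d\mu$. A measure is *integral* if it is a sum of unit point masses, called *atoms*. Several atoms may share a location.

A *histogram* is a measure $h$ on $(0,1]$ with $h(p)=1$. The histogram $h_{\mathcal P}$ has an atom at each $p_i$. Put
$$H_h(t)=h((p-t)_+),\qquad \lambda_G(h)=\min_{t\ge0}\{Gt+H_h(t)\}.$$
For $h_{\mathcal P}$ the minimum is attained at $t=p_G$ and equals $\lambda_G(\mathcal P)$.

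Throughout, $N$ exceeds an absolute constant, $1/\ln N\le\delta\le1/2$, and
$$\ell=\lceil(\ln\ln N)^2\rceil,\quad \eta=1/\ell,\quad D=e^\ell,\quad \epsilon=D^{-1/3},\quad N'=\lfloor(1-3\eta)N\rfloor .$$
A distribution $\mathcal Q$ is a **twin** of $\mathcal P$ if the frequency lists of $N'$ samples from $\mathcal P$ and from $\mathcal Q$ are within $\epsilon$ in total variation (TV).

We write $\mathsf{poly}$ for $e^{C\ell}$ and $\mathsf{neg}$ for $e^{-c\ell^2}$, with positive absolute constants that may change between occurrences. Thus $\mathsf{poly}\cdot\mathsf{neg}$, $\sqrt{\mathsf{neg}}$ and $N^{-\Omega(1)}$ are all at most $\mathsf{neg}$. Also $e^{-D}\le N^{-100}$.

Let $\pi_j(x)=e^{-x}x^j/j!$ and $\mathtt{bpdf}(j,i,p)=\binom ijp^j(1-p)^{i-j}$. We use four standard facts about $X\sim\mathrm{Poi}(x)$.

- **(P1)** Each of the events $\pm(\sqrt X-\sqrt x)\ge u$, for $u\ge0$, has probability at most $e^{-u^2}$ (Chernoff).
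- **(P2)** If $j\le\mathsf{poly}$ and $x\ge1/\mathsf{poly}$, then $\pi_j(x)\ge\exp(-O(\ell)(1+(\sqrt j-\sqrt x)^2))$ (Stirling).
- **(P3)** $\Pr[X\ge r]\le(r+1)\pi_r(x)$ if $x\le r$, and $\Pr[X<r]\le r\pi_r(x)$ if $x\ge r$. In either case $\Pr[X<r]\Pr[X\ge r]\le(r+1)\pi_r(x)$.
- **(P4)** $\pi_i(ax)\pi_j(bx)=\mathtt{bpdf}(i,i+j,\frac a{a+b})\,\pi_{i+j}((a+b)x)$. Summing gives the *thinning* identity $\pi_j(x)=\sum_{i\ge j}\mathtt{bpdf}(j,i,1/a)\pi_i(ax)$ for $a\ge1$.

## III. Optimal Bounds Using Linear Programming

We first discard a few samples to make the counts independent. Let $M=N-2\sqrt{N/\delta}$, draw $N^*\sim\mathrm{Poi}(M)$, and let $(F_j)$ be the list of a random subsample of size $N^*$. This needs only the original list. If $N^*>N$ we output the trivial bounds.

> **Linear Programming Task 1**
>
> **Variable:** a measure $h\ge0$ on $(0,1]$.
>
> **Objective:** minimize or maximize $\lambda_G(h)$.
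>
> **Constraints:**
> 1. $h(p)=1$.
> 2. $\big|\sqrt{h(\pi_j(Mp))}-\sqrt{F_j}\big|\le3j/\sqrt\delta$ for $1\le j\le N$.
> 3. $\big|H_h(i/M)-\frac1M\sum_j(j-i)_+F_j\big|\le8/(\delta\sqrt D)$ for integers $D\le i\le N$.

Each constraint confines a linear function of $h$ to an interval. Compared with [1], Constraint 2 uses every frequency and has tolerances that scale with $\sqrt{F_j}$. Constraint 3 handles popular passwords. Let $\mathcal C$ be the feasible region.

**Theorem 1.** *For every distribution $\mathcal P$, with probability at least $1-\delta$ both of the following hold.*

*(a) $h_{\mathcal P}\in\mathcal C$.*

*(b) For every $h\in\mathcal C$ there is a twin $\mathcal Q$ of $\mathcal P$ with $|\lambda_G(h)-\lambda_G(\mathcal Q)|\le\epsilon$ for all $G\le N/\epsilon$.*

Section IV constructs the twin, and Appendix A deduces the theorem. Optimality follows quickly.

**Corollary 2.** *Suppose $|\Psi(h)-\Psi(h')|\le\max_{G\le N/\epsilon}|\lambda_G(h)-\lambda_G(h')|$ for all histograms $h,h'$. Then $\inf_{\mathcal C}\Psi$ is a $\delta$-valid lower bound for $\Psi$. For every $\delta'$-valid lower bound $\mathsf{LB}$ that uses $N'$ samples, and every $\mathcal P$,*
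$$\Pr_{\mathcal P}\Big[\inf_{\mathcal C}\Psi\ge\mathsf{LB}-\epsilon\Big]\ge1-\delta-\delta'-\epsilon .$$
*The symmetric statement holds for upper bounds.*

*Proof.* Validity is part (a). Let $\psi$ be the infimum of $\Psi$ over the twins of $\mathcal P$. Each twin $\mathcal Q$ satisfies $\Pr_{\mathcal P}[\mathsf{LB}\le\Psi(\mathcal Q)]\ge1-\delta'-\epsilon$, so the same holds with $\psi$ in place of $\Psi(\mathcal Q)$. By part (b), $\inf_{\mathcal C}\Psi\ge\psi-\epsilon$ with probability at least $1-\delta$. For upper bounds use $-\Psi$. ∎

**Computation.** Take a geometric mesh of ratio $1+N^{-3}$ from $1$ down to about $N^{-5}$. Moving probability mass up to the next mesh point changes $h(\pi_j(Mp))$ by at most $1/N$, since $\pi_j(Mp)/p$ is $M^2$-Lipschitz. It changes $H_h(i/M)$, and $\lambda_G$ for $G\le N^2$, by $O(N^{-3})$.

So we may restrict $h$ to the mesh after widening all tolerances and outputs by $N^{-1/2}$. The proofs have room for this change. The upper bound is then one linear program of polynomial size. The lower bound needs one such program for each $t$ in the mesh.

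**The range of $G$.** Part (b) cannot hold for all $G$, whatever region is used, once $\delta\le1/4$. Let $\mathcal P$ be uniform on $N^3$ passwords and $h$ uniform on $N^2$. The sample has no repetition with probability at least $1-1/N$ under $\mathcal P$, and at least $1/2$ under $h$. Any valid region therefore contains $h$ with $\mathcal P$-probability at least $1-2\delta-1/N$, and $\lambda_{N^2}(h)=1$. But the birthday bound forces $\sum q_i^2=O(\epsilon/N^2)$ for a twin $\mathcal Q$, so $\lambda_{N^2}(\mathcal Q)=O(\sqrt\epsilon)$.

## IV. Constructing a Twin

We rescale probabilities to Poisson rates. For an integral measure $\mu$ with atoms $x_i$, draw independent counts $X_i\sim\mathrm{Poi}(x_i)$. Encode their frequency list as $W(\mu)=(W_r)_{r\ge1}$, where $W_r=\#\{i:X_i\ge r\}$. Put $B=1+\eta$ and $\beta=1+2\eta$.

**Theorem 3.** *Let $N/2\le n\le N$. Let $\mu,\nu$ be measures on $(0,\infty)$, with $\mu$ integral and $\mu(x),\nu(x)\le n$. Suppose*
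$$\Big|\sqrt{\mu(\pi_j(\beta x))}-\sqrt{\nu(\pi_j(\beta x))}\Big|\le D(j+1)\qquad(j\ge1).\tag{H}$$
*Then some integral $\mu'$ satisfies $\mathrm{TV}(W(\mu),W(\mu'))\le\mathsf{neg}$ and*
$$|(\mu'-\nu)(\min(x,t))|=O(n/D)\qquad(1/D\le t\le D).$$

Hypothesis (H) allows discrepancies of many standard deviations, so $\nu$ itself may be easy to tell from $\mu$. We spend one $\eta$ fraction of the samples on cutting the rates into overlapping windows. Where $\nu$ is concentrated near a few points, $\mu$ is already close to it and we change nothing. Elsewhere we replace $\mu$ by a slight reweighting of $\nu$ that cancels the discrepancies of low degree. Discarding the second $\eta$ fraction damps the discrepancies of high degree.

Write $\sigma=\nu-\mu$, $\tau=\nu+\mu$, $m_j=1+\tau(\pi_j)$ and $d=\lceil D^4\rceil$. For $1\le j\le d$,
$$m_{j+1}\le\mathsf{poly}\,m_j,\qquad m_j\le\mathsf{poly}\,\big(1+\mu(\min(\pi_{j-1},\pi_j))\big).\tag1$$
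Indeed, (H) gives $\nu(\pi_i(\beta x))\le2\mu(\pi_i(\beta x))+2D^2(i+1)^2$, and thinning gives $\nu(\pi_j)\le2\mu(\pi_j)+\mathsf{poly}$. Now use $\pi_{j+1}=x\pi_j/(j+1)$, noting that rates above $d^2$ contribute at most $1$.

### A. Windows

For each integer $0\le y\le D^2$ define a *window* by
$$w(x)=(1-2/D)\pi_y(\eta x),\qquad c=y/\eta,\qquad\rho(x)=|\sqrt x-\sqrt c|.$$
We omit the subscript $y$ when discussing a single window. Its *core* is the interval $I=\{x\ge0:\rho(x)\le\ell^2\}\subset[0,D^3]$. By (P1), $w\le e^{-\eta\rho^2}$. Hence $w\le\mathsf{neg}$ outside $I$, and $w\le e^{-\eta x/2}$ for $x>D^3$.

By (P4), $w\,\pi_i(Bx)=\kappa_i\pi_{i+y}(\beta x)$ for a constant $\kappa_i\le1$. So (H) gives
$$|\sigma(w\pi_i(Bx))|\le2D(i+y+1)\sqrt{\kappa_i\,\tau(w\pi_i(Bx))}\qquad(i+y\ge1).\tag2$$

Let $\mu^*=xw\mu$, $\nu^*=xw\nu$ and $\sigma^*=\nu^*-\mu^*$. The first two have total measure at most $n$. Our first lemma says that agreement at the observed sample size implies rough agreement at larger sizes.

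**Lemma 1.** *For all $A\ge1$ and $j\ge0$, $\;|\sigma^*(\pi_j(Ax))|\le\mathsf{poly}\cdot n^{1-1/(2A)}$.*

Lemmas 1–4 are proved in Appendix B.

### B. Three Kinds of Window

Let $a_s=D^{-5/2^s}$ and $T_s=\ell^{10+4s}$ for $0\le s\le S$, where $S=O(\ln\ell)$ is the least index with $a_S\ge1/e$. The window is **light** if $\nu^*(I\cap[a_0,\infty))<ne^{-T_0}$.

Otherwise take the largest $s\le S$ with $\nu^*(I\cap[a_s,\infty))\ge ne^{-T_s}$, and set
$$T=T_s,\qquad k=\ell^2T,\qquad\theta=e^{-\ell^2k}.$$
Note that $\ell^2k=e^{O(\ln^2\ell)}=(\ln N)^{o(1)}$. We choose a point $x_0$ and an interval $J$ as follows.

- If $s<S$, put $x_0=a_s$ and $J=I\cap(0,\sqrt{x_0}]$.
- If $s=S$, put $J=I\setminus\{0\}$. By pigeonhole, choose $x_0\in I$ with $x_0\ge1/e$ and $\nu^*([x_0,x_0+1])\ge ne^{-T}/D^3$.

In both cases $x_0\ge D^{-5}$ and $\rho(x_0)\le\ell^2+1$. With $R=11\ell^4$ we also have
$$\nu^*([x_0,x_0+1])\ge\frac{ne^{-T}}{\mathsf{poly}},\qquad\nu^*(I\setminus J)\le n\theta,\qquad|x-x_0|\le R\sqrt{x_0}\ \text{ on }J.\tag3$$

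The window is **rigid** if some monic polynomial $p$ of degree less than $k$, with all roots in the closure of $J$, has $\int_Jp^2\,d\nu^*\le n\theta$. Otherwise it is **flexible**.

**Lemma 2.** *In a light or rigid window, $|\sigma(w\min(x,t))|=O(nD^{-4})$ for all $t\ge1/D$.*

### C. Replacing a Flexible Window

Assign the atoms of $\mu$ independently to disjoint groups. An atom $x$ joins each of two *reserves* $\zeta_1,\zeta_2$ with probability $1/D$. It joins the group $\alpha_y$ of a flexible window with probability $w_y(x)$. Otherwise it joins no group.

For each flexible window, let $\omega$ equal $w\nu$ on $J$. Outside $J$, let it be an independent Poisson point process of intensity $w\nu$.

For $\varphi\ge0$, the variable $(\omega-\alpha)(\varphi)$ has mean $\sigma(w\varphi)$ and variance at most $\tau(w\varphi^2)$. By the inequalities of Markov and Chebyshev, we can fix an outcome in which no $\alpha$ or $\omega$ has an atom above $D^3$, and
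$$(\omega+\alpha)(\varphi)\le\mathsf{poly}\,\tau(w\varphi),\qquad|(\omega-\alpha)(\varphi)-\sigma(w\varphi)|\le\mathsf{poly}\sqrt{\tau(w\varphi^2)},\tag4$$
$$1+\zeta_b(\min(\pi_{j-1},\pi_j))\ge m_j/\mathsf{poly}\qquad(b=1,2;\ 1\le j\le d).\tag5$$
Inequality (5) uses (1). We require (4) in every flexible window for the following $\mathsf{poly}$ many functions, whenever $\tau(w\varphi)<\infty$:

- $x$, $\pi_j1_{I^c}$, $\pi_j(Bx)$ and $\pi_i\pi_j$, for $i,j\le d$;
- $\min(x,t)$, for $t$ in a geometric grid of ratio $1+1/D$ on $[1/D,D]$.

Call an index $j\ge0$ *active* if $j\ge1$ or $y\ge2$, and put $\tilde m_j=1+\tau(\sqrt w\,\pi_j)$. For active $j$ we have $\sqrt w\,\pi_j\le x$, so $\tilde m_j$ is finite.

**Lemma 3.** *Each flexible window has an integral measure $\alpha'$, equal to $\omega$ outside $J$, such that:*

*(i) $|(\alpha'-\alpha)(\pi_j)|\le\mathsf{neg}\sqrt{\tilde m_j}$ for all active $j\le d$;*

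*(ii) $|(\alpha'-\omega)(\varphi)|\le n^{0.6}\sup_J\varphi$ for every integrable $\varphi\ge0$ that is unimodal or monotone.*

Matching means is not enough, because a test could examine fluctuations. The next lemma matches those as well.

**Lemma 4.** *$W(\alpha)$ and $W(\alpha')$ can be coupled so that their difference $Y$ satisfies $\mathbb E|Y_r-\mathbb EY_r|\le\mathsf{neg}\sqrt{m_r}$ for $1\le r\le d$.*

### D. Final Step: Hiding the Remaining Difference

A deterministic shift remains, together with a small random error. We use $\zeta_2$ to cancel the shift and $\zeta_1$ to hide the error.

**Lemma 5.** *For integral $\zeta$, adding $1$ to coordinate $r$ changes the law of $W(\zeta)$ by at most $\zeta(\min(\pi_{r-1},\pi_r))^{-1/2}$ in total variation.*

*Proof.* Generate the count of an atom $x$ so that, with probability $2\min(\pi_{r-1}(x),\pi_r(x))$, a fair coin decides between $r-1$ and $r$. The coins affect only $W_r$. Given that there are $K$ coins, a unit shift costs at most $(K+1)^{-1/2}$. Finally,
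$$\mathbb E\tfrac1{K+1}=\int_0^1\mathbb Et^K\,dt\le\int_0^1e^{-(1-t)\mathbb EK}dt\le\tfrac1{\mathbb EK},$$
and Jensen's inequality finishes the proof. ∎

Write $\xi(j)=(1[j\ge r])_{1\le r\le d}$. We say that $r$ *separates* $j$ and $j'$ if $\xi_r(j)\ne\xi_r(j')$.

*Proof of Theorem 3.* Let $\Delta=\sum_y(W(\alpha'_y)-W(\alpha_y))$, summed over flexible windows under the couplings of Lemma 4. Let $V_r$ be the integer nearest to $\mathbb E\Delta_r$. Since $\Delta_r$ is an integer, $|V_r-\mathbb E\Delta_r|\le\mathbb E|\Delta_r-\mathbb E\Delta_r|$. Hence
$$\mathbb E|\Delta_r-V_r|\le\mathsf{neg}\sqrt{m_r}.$$
Also $V_r=0$ for $r>2D^3$. Put $u_j=V_j-V_{j+1}$, so that $V=\sum_{j\ge1}u_j\xi(j)$. Lemma 3(i) and (1) give $|u_j|\le\mathsf{neg}\sqrt{m_j}$. If $u_j\ne0$ then $m_j\ge1/\mathsf{neg}$, so (5) gives $\zeta_2(\pi_j)\ge m_j/\mathsf{poly}\ge1$.

*Cancelling the shift.* For each $j$, draw $|u_j|$ atoms independently from $\zeta_2$, with probabilities proportional to $\pi_j(x)$. We will delete them if $u_j>0$ and insert copies of them if $u_j<0$.

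Two draws, for indices $j$ and $j'$, select the same atom with probability at most $(\zeta_2(\pi_j)\zeta_2(\pi_{j'}))^{-1/2}$. So, except with probability $\mathsf{neg}$, all drawn atoms are distinct. By (P1) we may also assume that their rates are at most $d/2$.

Let $X$ be the count of an atom drawn for $j$. At any rate $x$, (P3) gives $\pi_j(x)\Pr[r\text{ separates }j,X]\le(r+1)\pi_r(x)$. Averaging over the draw,
$$\mathbb E|\xi_r(X)-\xi_r(j)|\le\min(1,\mathsf{poly}\,m_r/m_j)\le\mathsf{poly}\sqrt{m_r/m_j}.$$
Let $\Delta'$ be the sum of $\operatorname{sgn}(u_j)\xi(X)$ over all draws. Then $\mathbb E|\Delta'_r-V_r|\le\mathsf{neg}\sqrt{m_r}$. We can therefore fix distinct drawn atoms, of rate at most $d/2$, such that
$$\mathbb E\sum_{r\le d}|\Delta_r-\Delta'_r|/\sqrt{m_r}\le\mathsf{neg}.\tag6$$
Obtain $\mu'$ from $\mu$ by replacing each $\alpha_y$ with $\alpha'_y$ and making these deletions and insertions.

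*Indistinguishability.* Give the common atoms of $\mu$ and $\mu'$ the same counts. Except with probability $\mathsf{neg}$, no changed atom has a count above $d$. The two vectors $W$ then differ by $\Delta-\Delta'$, and both contain the independent summand $W(\zeta_1)$. Condition on all counts outside $\zeta_1$ and apply Lemma 5 once for each unit of this difference. By (5) and (6), the total variation distance is at most $\mathsf{neg}$. In particular $\mu'(x)\le2n$, because the total count is Poisson with mean $\mu'(x)$.

*Closeness.* Let $\varphi=\min(x,t)$ with $t$ in the grid. By (4), Lemma 3(ii) and the bound on $u_j$,
$$(\nu-\mu')(\varphi)=\sigma\Big(\Big(1-\sum_{y\text{ flexible}}w_y\Big)\varphi\Big)+O(n^{0.7}).$$
By Lemma 2, the light and rigid windows contribute $O(n/D^2)$ in total. Markov's inequality gives $1-\sum_{y\le D^2}w_y\le2/D+x/D^2$, so the remaining weight contributes at most $6n/D$. Between grid points, $\varphi$ changes by at most $x/D$. ∎

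## V. Applications to Password Policies

### A. Hash Costs and Comparing Distributions

Multiplying the hashing cost by $b$ reduces the attacker's success rate by $\lambda_G-\lambda_{\lfloor G/b\rfloor}$. Corollary 2 applies to half of this difference. So optimizing the difference over $\mathcal C$ gives bounds that are optimal at every distribution, up to $2\epsilon$.

Next suppose we have independent samples from $\mathcal P_1$ and $\mathcal P_2$, with regions $\mathcal C_1$ and $\mathcal C_2$. Then $\inf_{\mathcal C_1}\lambda_G-\sup_{\mathcal C_2}\lambda_G$ is a $2\delta$-valid lower bound on $\lambda_G(\mathcal P_1)-\lambda_G(\mathcal P_2)$. Let $\mathsf{LB}$ be any $\delta'$-valid bound computed from two frequency lists of $N'$ samples each. Applying the proof of Corollary 2 to pairs of twins shows that our bound is at least $\mathsf{LB}-2\epsilon$ with probability at least $1-2\delta-\delta'-2\epsilon$. For $G\le N/\epsilon$, then, a dedicated comparison of two lists has no asymptotic advantage over subtracting the bounds.

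### B. Using Password Cracking Models

Fix in advance a partition of all passwords into $L\le1/\epsilon$ classes, of sizes $U_1,\dots,U_L\le\infty$. For example, a class may collect the passwords whose guessing numbers under several models lie in given ranges. The *annotated list* consists of the frequency list of each class. It determines the model-extended lower bound of [1] for a pretrained model, if the number of model guesses is rounded down to a class boundary.

We now use one measure $h_i$ per class, and put $r_0=4\sqrt{L/\delta}$. The sum $h=\sum_ih_i$ must satisfy Constraints 1 and 3. Each $h_i$ must satisfy Constraint 2 for its own list, with tolerance $r_0j$. For a finite class, let $Z_i$ be the number of distinct passwords observed in the subsample, and let $z_i=h_i(1-e^{-Mp})$. We also require
$$h_i(1)\le U_i,\qquad|\sqrt{z_i}-\sqrt{Z_i}|\le r_0,\qquad|\sqrt{U_i-z_i}-\sqrt{U_i-Z_i}|\le r_0.\tag7$$

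**Theorem 4.** *Let $\mathcal C$ be the set of feasible sums $h$. Then Theorem 1 and Corollary 2 hold with annotated lists in place of frequency lists, both in the definition of a twin and as the input to the competing procedure.*

Thus, for $G\le N/\epsilon$, the program obtains asymptotically all the tightening that the models' classes can provide, for both upper and lower bounds. The new difficulty is that the twin must fit inside the finite classes. Appendix C gives the proof.

## VI. Conclusion

Up to a vanishing fraction of the sample and a vanishing additive error, the uncertainty in a guessing curve is exactly the range spanned by its twins, and one linear program finds that range. For $G\le N/\epsilon$, further progress requires more data, more informative annotations, or assumptions about the distribution. It remains open to obtain error terms that are useful at current sample sizes, and to treat models trained on the sample itself.

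## Appendix A. Proof of Theorem 1

**Validity.** View the sample as the start of an infinite i.i.d. sequence, whose first $N^*$ terms have independent Poisson counts. By Chebyshev, $\Pr[N^*>N]\le\delta/4$.

A sum $F$ of independent indicators satisfies $\mathbb E(\sqrt F-\sqrt{\mathbb EF})^2\le\operatorname{Var}F/\mathbb EF\le1$. So $h_{\mathcal P}$ violates Constraint 2 with probability at most $\sum_j\delta/(9j^2)<\delta/4$.

For any integral $\mu$,
$$\mathbb E\sup_{t\ge D}\Big|\sum_i(X_i-t)_+-\sum_i(x_i-t)_+\Big|\le\frac{2\mu(x)}{\sqrt D}.\tag8$$
Indeed, an atom with $x\ge D/2$ contributes at most $\mathbb E|X-x|\le\sqrt x$. An atom with $x<D/2$ contributes at most $\mathbb E(X-x)^2/(D/2)=2x/D$. Hence Constraint 3 fails with probability at most $\delta/4$.

**The twin.** Assume that none of these failures occurs, and fix $h\in\mathcal C$. Let $n=M/\beta$, and let $\mu,\nu$ be the images of $h_{\mathcal P},h$ under $p\mapsto np$. Constraint 2 gives (H) for $j\le N$. For $j>N$, both integrals in (H) are at most $M/j\le1$.

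Take $\mu'$ from Theorem 3 and put $n'=\mu'(x)$. The total counts $\mathrm{Poi}(n)$ and $\mathrm{Poi}(n')$ are close in total variation, so $n'=n+O(\sqrt n)$. Let the probabilities of $\mathcal Q$ be the atoms of $\mu'$ divided by $n'$. Both total counts exceed $N'$ except with probability $\mathsf{neg}$. Subsampling $N'$ points shows that $\mathcal Q$ is a twin.

**The curves.** For $1/(Dn)\le t\le D/n$, Theorem 3 and the identity $H_h(t)=1-h(\min(p,t))$ give $|H_h(t)-H_{\mathcal Q}(t)|=O(1/D)$.

Now let $t\ge D/n$. Constraint 3 gives $|H_h(t)-H_{\mathcal P}(t)|=O(1/(\delta\sqrt D))$, since $H$ changes by at most $1/D$ between consecutive points $i/M$. Consider $\frac1n\sum_i(X_i-nt)_+$, which is a function of $W$. By (8), it is within $O(D^{-1/2})$ of $H_{\mathcal P}(t)$ with probability at least $0.9$ under $\mu$. It is equally close to $H_{\mathcal Q}(t)$ with probability at least $0.9$ under $\mu'$. Some value of $W$ has both properties, so $|H_{\mathcal P}(t)-H_{\mathcal Q}(t)|=O(D^{-1/2})$.

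Finally, restricting the minimum that defines $\lambda_G$ to $t\ge1/(Dn)$ raises it by at most $G/(Dn)\le2D^{-2/3}$. All these errors are $o(\epsilon)$. ∎

## Appendix B. Missing Proofs of Section IV

### A. Proof of Lemma 1

Use $x\pi_j(Bx)=\frac{j+1}B\pi_{j+1}(Bx)$ and (2) for $j<d$, and (P1) for the remaining terms. This gives $\sum_j|\sigma^*(\pi_j(Bx))|\le\mathsf{poly}\sqrt n$.

Let $\mathcal L(u)=\sigma^*(e^{-ux})$, so that $|\mathcal L|\le2n$ on $\Re u\ge0$. For $A>0$ and $|z|\le1$,
$$\mathcal L(A(1-z))=\sum_jz^j\sigma^*(\pi_j(Ax)).$$
Taking $A=B$ shows that $|\mathcal L|\le\mathsf{poly}\sqrt n$ on the disc $|u-B|\le B$, which contains the disc $|u-1|\le1$.

Inversion maps the circle $|u-A|=A$ to the line $\Re v=1/(2A)$. Apply the three-lines theorem to the bounded analytic function $\mathcal L(1/v)$ on $0<\Re v\le1/2$. It gives $|\mathcal L|\le(2n)^{1-1/A}(\mathsf{poly}\sqrt n)^{1/A}$ on that circle. Cauchy's estimate bounds each coefficient by the same quantity. ∎

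### B. Proof of Lemma 2

Let $A=(\ln N)^{1/3}$, and let $\chi(x)=\Pr[\mathrm{Poi}(Ax)\in E]$ for any set $E$ of integers. Then
$$|\sigma^*(x^i\chi)|\le\mathsf{poly}^{i+1}\,ne^{-A}\qquad(0\le i\le A).\tag9$$
To see this, write $x^i\pi_j(Ax)=\frac{(j+i)!}{j!A^i}\pi_{j+i}(Ax)$ and apply Lemma 1 for $j\le d$. By (P1), the terms with $j>d$ total at most $1$.

We must bound $\sigma^*(f)$, where $f=\min(1,t/x)$.

**Light windows.** Here $\nu^*(x)\le na_0+\mathsf{neg}\,n$. By (9) with $\chi=1$, the same bound holds for $\mu^*(x)$, and $|\sigma^*(1)|\le\mathsf{neg}\,n$. Since $0\le1-f\le Dx$ and $a_0=D^{-5}$, the claim follows.

**Rigid windows.** Take $E=\{j:\rho(j/A)\le\ell^2-1\}$. By (P1), $\chi\le2e^{-A}$ outside $I$, and $(1-\chi)w\le\mathsf{neg}$ everywhere.

Let $p$ witness rigidity. We have $e^{-A}\le\theta$, $p^2\le\mathsf{poly}^k$ on $I$, and $p^2w\le\mathsf{poly}^k$ everywhere. With (3) this gives $\nu^*(p^2\chi)\le\mathsf{poly}^kn\theta$. By (9), the same holds for $\mu^*$.

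Extend $f$ by $1$ to $x\le0$, so that it is $D$-Lipschitz. Let $\tilde f$ be its convolution with a Gaussian of standard deviation $D^{-5}$. Then $|f-\tilde f|\le D^{-4}$ and $|\tilde f^{(i)}|\le i!\,D^{5i}$.

Let $q$ be the Hermite interpolant of $\tilde f$ at the roots of $p$, with $q=0$ if $p=1$. Newton's formula shows that the coefficients of $q$ are at most $\mathsf{poly}^k$, and that $|\tilde f-q|\le D^{5k}|p|$. Apply (9) to $q$ and Cauchy–Schwarz to the remainder:
$$|\sigma^*(\tilde f\chi)|\le\mathsf{poly}^k\,n\,(e^{-A}+\sqrt\theta)\le\mathsf{neg}\,n.$$
Replacing $\tilde f\chi$ by $f$ costs $O(nD^{-4})$. ∎

### C. Proof of Lemma 3

We begin with estimates that are also used for Lemma 4. Since $\pi_j(x)\ge\pi_j(x_0)/e$ on $[x_0,x_0+1]$, (3) gives
$$\tilde m_j\ge ne^{-T}\pi_j(x_0)/\mathsf{poly}.\tag{10}$$
Call $j$ *near* if $\rho(j)\le T$, and *far* otherwise. Let $\psi(x)=\sum_{j\text{ far}}\pi_j(x)$. By (10), (P2) and (P1),
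$$\tilde m_j\ge n^{1-o(1)}\ \ (j\text{ near}),\qquad\tilde m_j\ge ne^{-2T}\ \ (j\in I),\qquad\psi(x)\le\min(1,x)e^{-T^2/2}\ \ (x\in I).\tag{11}$$
For the last bound with $x<1$, note that $0$ is then near, and that $\pi_j\le x\pi_{j-1}$.

**Step 1: isolating the discrepancy.** For active $i\le d$, let $g_i=(\omega-\alpha)(\pi_i(Bx))$ and $e_i=\sup_x\sqrt w\,\pi_i(Bx)$. By (P1), $e_i\le\exp(-\eta\rho(i/B)^2/8)$. Evaluating the identity that defines $\kappa_i$ at $\beta x=i+y$ gives $\kappa_i\le\mathsf{poly}\,e_i$. So (2) and (4) give
$$|g_i|\le\mathsf{poly}\sqrt{e_i\,\tau(\sqrt w\,\pi_i(Bx))}\le\mathsf{poly}\sqrt n.$$
For $j\ge0$ define $v_j=\sum_ig_i\,\mathtt{bpdf}(j,i,1/B)$, summed over the active $i$ with $i/B\in I$.

For the other active $i\le d$ we have $e_i\le\mathsf{neg}$, and thinning gives $\mathtt{bpdf}(j,i,1/B)\,\tau(\sqrt w\,\pi_i(Bx))\le\tilde m_j$. Indices $i>d$ are negligible because all rates are at most $D^3$. Therefore
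$$|(\omega-\alpha)(\pi_j)-v_j|\le\mathsf{neg}\sqrt{\tilde m_j}\qquad(j\le d\text{ active}).\tag{12}$$

**Step 2: damping.** Define the coefficients $\langle v\rangle_b$ of a sequence $v$ by
$$e^{-x_0t}\sum_jv_j(1+t)^j=\sum_b\langle v\rangle_b\frac{(\sqrt{x_0}\,t)^b}{b!}.$$
Parseval's identity for the Charlier polynomials [18] states that
$$\sum_j\frac{v_j^2}{\pi_j(x_0)}=\sum_b\frac{\langle v\rangle_b^2}{b!}.\tag{13}$$
The sequence $(\pi_j(x))_j$ has coefficients $z^b$, where $z=(x-x_0)/\sqrt{x_0}$.

For the sequence $\mathtt{bpdf}(\cdot,i,1/B)$, the generating function is $e^{-x_0t}(1+t/B)^i$. Its coefficients are therefore $B^{-b/2}$ times those of the point mass at $i$ with base point $Bx_0$. By (13), they are at most $\sqrt{b!}\,B^{-b/2}\pi_i(Bx_0)^{-1/2}$ in absolute value. By (P2), our sequence $v$ satisfies
$$|\langle v\rangle_b|\le K\sqrt{b!}\,B^{-b/2},\qquad K=\sqrt n\,e^{O(\ell^5)}.\tag{14}$$

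**Step 3: cancelling low degrees.** By flexibility, $\nu^*1_J$ has at least $k$ support points. Its monic orthogonal polynomials $P_0,\dots,P_{k-1}$ have their roots in the closure of $J$, so their squared norms exceed $n\theta$.

Let $\Lambda$ be the linear functional with $\Lambda(z^b)=\langle v\rangle_b$, and set
$$q=\sum_{a<k}\frac{\Lambda(P_a)}{\int_JP_a^2\,d\nu^*}P_a,\qquad\gamma=q\,\nu^*1_J.$$
Then $\gamma(z^b)=\langle v\rangle_b$ for $b<k$. On $J$ we have $|q|\le\mathsf{poly}^kK/(n\theta)=n^{-1/2+o(1)}$. Hence $|\gamma|(J)\le n^{1/2+o(1)}$, and $\omega-\gamma=(1-xq)w\nu$ is nonnegative on $J$.

**Step 4: high degrees stay small.** Let $b\ge k$. Let $Q_b$ be the projection of $z^b$, in $L^2(\nu^*1_J)$, onto the polynomials of degree less than $k$.

The residual $z^b-Q_b$ has at least $k$ distinct zeros in the closure of $J$. Otherwise, multiply it by the monic polynomial whose roots are its sign changes. The product has constant sign and integral zero. It therefore vanishes on the support, which has at least $k$ points, a contradiction.

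Thus $Q_b$ interpolates $z^b$ at $k$ points of $[-R,R]$. A divided difference of $z^b$ of order $a$ at these points is at most $\binom baR^{b-a}$ in absolute value. By Newton's formula, the coefficient of $z^i$ in $Q_b$ is at most $\sum_a\binom ba\binom aiR^{b-i}\le\binom bi(2R)^{b-i}$.

Since $\gamma(z^b)=\gamma(Q_b)$, (14) and Cauchy–Schwarz give
$$\frac{\gamma(z^b)^2}{b!}\le K^2\Bigg(\sum_{i\le b}\sqrt{\tbinom biB^{-i}}\,\frac{(2R)^{b-i}}{\sqrt{(b-i)!}}\Bigg)^2\le K^2\Big(\frac1B+\frac\eta4\Big)^be^{16R^2/\eta}.$$
Here $1/B+\eta/4\le1-\eta/4$ and $R^2/\eta=O(\ell^9)$. Applying (13) to the difference, whose coefficients vanish for $b<k$,
$$\sum_j\frac{(v_j-\gamma(\pi_j))^2}{\pi_j(x_0)}\le ne^{O(\ell^9)-\eta k/4}\le ne^{-\ell T/5}.$$
By (10), $|v_j-\gamma(\pi_j)|\le\mathsf{neg}\sqrt{\tilde m_j}$.

**Step 5: rounding.** Define $\alpha'$ on $J$ by
$$\alpha'(J\cap[x,\infty))=\lfloor(\omega-\gamma)(J\cap[x,\infty))\rfloor.$$
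Rounding changes the measure of any interval by at most $1$. It therefore changes the integral of a unimodal or monotone $\varphi\ge0$ by at most $\sup_J\varphi$. With Step 3 this proves (ii).

By (11), $\sup_J\pi_j\le\mathsf{neg}\sqrt{\tilde m_j}$ for both near and far $j$. With (12) and Step 4 this proves (i). ∎

### D. Proof of Lemma 4

Call a random vector *steady* if it satisfies the bound claimed for $Y$. A sum of boundedly many steady vectors is steady, whatever their dependence. Lemma 3 and (4) give, for $1\le r\le d$ and active $j\le d$,
$$(\alpha+\alpha')(x)\le\mathsf{poly}\,n,\qquad(\alpha+\alpha')(\pi_r)\le3m_r,\qquad(\alpha+\alpha')(\pi_j1_{I^c})\le\mathsf{neg}\,\tilde m_j.\tag{15}$$
With (11) this implies
$$(\alpha+\alpha')(\psi1_I)\le\mathsf{neg}\,m_r\qquad(r\in I).\tag{16}$$

**Step 1: atoms outside the core.** By (P3) and (15), their contribution to coordinate $r$ has variance at most $\mathsf{neg}\,m_r$. So it is steady.

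**Step 2: separating near and far counts.** Let $x\in I$ be an atom, and put $\phi=-\ln(1-\psi)/\psi\in[1,1+\psi]$. Draw $\tilde X$ from $\mathrm{Poi}(x)$ conditioned to be near. Independently draw $Z_j\sim\mathrm{Poi}(\phi\pi_j(x))$ points at each far $j$, and let $Z=\sum_jZ_j$.

Set $X=\tilde X$ if $Z=0$. Otherwise let $X$ be a uniformly chosen one of the $Z$ points. Then $X\sim\mathrm{Poi}(x)$. With $j_0=\lfloor\min I\rfloor$, write
$$\xi(X)=\xi(\tilde X)+\sum_{j\text{ far}}Z_j(\xi(j)-\xi(j_0))+E.$$
The error $E$ vanishes if $Z=0$. Otherwise it equals $\xi(j_0)-\xi(\tilde X)$ minus the terms of the $Z-1$ unchosen points. Since $\Pr[Z>0]=\psi$ and $\mathbb E(Z-1)_+^2\le\phi^2\psi^2$,
$$\mathbb EE_r^2\le O(\psi)\Pr[r\text{ separates }X,j_0].$$
Summed over the atoms, this is at most $\mathsf{neg}\,m_r$. For $r\in I$ use (16), and for $r\notin I$ use (P3) and (15). So the total error is steady.

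The near and far sums are independent. We may therefore couple each with its counterpart separately.

**Step 3: the near sums.** We use the following form of Lindeberg's argument. Consider two sums of independent centered vectors in dimension at most $d$. Suppose that the third absolute moments of the summands total at most $\varepsilon\le1$, and that the covariance matrices of the sums differ entrywise by at most $\varepsilon$. Then the sums can be coupled at expected distance $O(d^2\varepsilon^{1/3})$.

To prove this, smooth a 1-Lipschitz test function with a Gaussian of scale $u$. The smoothing costs $u\sqrt d$, and the second and third derivatives become $O(1/u)$ and $O(1/u^2)$. Replacing the summands by Gaussians costs $O(\varepsilon/u^2)$. Interpolating between the two covariances costs $O(d^2\varepsilon/u)$. Take $u=\varepsilon^{1/3}$ and apply Kantorovich duality.

We apply this to the centered sums of $\xi(\tilde X)$ for $\alpha$ and $\alpha'$, dividing coordinate $r$ by $\sqrt{m_r}$. Only near coordinates are random. Before scaling, an atom $x$ has third moment at most $\mathsf{poly}\cdot x$. So by (11) and (15), the scaled third moments total at most $n^{-1/2+o(1)}$.

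For near $r\le r'$, an atom's unscaled covariance is $\varphi/(1-\psi)^2$, where
$$\varphi=\sum_{\substack{i<r,\ j\ge r'\\ i,j\text{ near}}}\pi_i\pi_j\le\mathsf{poly}\,\min(\pi_r,\pi_{r'}).$$
By (15), dropping the factor $(1-\psi)^{-2}$ and including the atoms outside $I$ costs at most $\mathsf{neg}\min(m_r,m_{r'})$.

Each $\pi_i\pi_j$ is $x\pi_{i+j-1}(2x)$ times a constant that is at most $2$. So Lemma 1 with $A=2$, together with (4) and Lemma 3(ii), gives $|(\alpha'-\alpha)(\varphi)|\le\mathsf{poly}\,n^{3/4}$. By (11), the scaled covariances differ by at most $\mathsf{neg}$. The near sums can thus be coupled with a steady difference.

**Step 4: the far sums.** The total numbers of points at the far indices $j$ are independent Poisson variables. Their means are $z_j=\alpha(\phi\pi_j1_I)$ and $z'_j=\alpha'(\phi\pi_j1_I)$. Couple them so that each difference is, up to sign, Poisson with mean $|z_j-z'_j|$. Indices $j>d$ have negligible total mean. It therefore suffices to show
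$$|z_j-z'_j|\le\mathsf{neg}\,m_r\qquad\text{whenever $j\le d$ is far and $r$ separates $j,j_0$.}$$

For $r\in I$ this follows from (16). Otherwise $j\ge r>\max I$ or $j<r<\min I$. For every $x$ on the same side of $r$ as the core, monotonicity in $x$ gives
$$\pi_j(x)/\pi_r(x)\le\pi_j(r)/\pi_r(r)\le1.\tag{17}$$
In particular, dropping the factor $\phi$ costs at most $\mathsf{neg}\,m_r$. There are two cases.

*Case 1: $|j-r|>\eta|r-c|/2$.* Then $|j-r|\ge\eta|j-c|/3$, so $|\sqrt j-\sqrt r|\ge\eta\rho(j)/6\ge\eta T/6$. By (P1) and (P2), the middle ratio in (17) is at most $\mathsf{neg}$. Hence $z_j+z'_j\le\mathsf{neg}\,m_r$.

*Case 2: $|j-r|\le\eta|r-c|/2$.* We have
$$x\frac{d}{dx}\ln\frac{\sqrt w\,\pi_j}{\pi_r}=\frac\eta2(c-x)+j-r.$$
So this ratio does not increase as $x$ moves from $r$ away from the core. With (17), this gives $\sqrt w\,\pi_j\le\pi_r$ everywhere, and hence $\tilde m_j\le m_r$. The index $j$ is active, since $0$ can be far only if $y\ge2$. Lemma 3(i) and (15) now give
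$$|(\alpha'-\alpha)(\pi_j1_I)|\le|(\alpha'-\alpha)(\pi_j)|+(\alpha+\alpha')(\pi_j1_{I^c})\le\mathsf{neg}\,m_r.\qquad∎$$

## Appendix C. Proof of Theorem 4

Both $Z_i$ and $U_i-Z_i$ are sums of independent indicators. So the classwise constraints fail with total probability at most $L(2+\sum_jj^{-2})/r_0^2<\delta/4$.

Fix a feasible tuple, and rescale each class as in Appendix A to obtain $\mu,\nu$ satisfying (H). We claim that in a class of finite size $U$, Theorem 3 holds with the extra condition $\mu'(1)\le U$, and with total variation $O(1/D)$.

Given the claim, assign the new atoms to distinct passwords of their classes. The classes are independent, and their errors sum to $O(L/D)=o(\epsilon)$. Appendix A and the proof of Corollary 2 then apply unchanged. It remains to prove the claim.

**Large classes.** Suppose $U\ge n$, and add the function $1$ to those required in (4). We count the atoms of $\mu'$.

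For $y\ge1$, summing (2) gives $|\sigma(w_y)|\le\mathsf{poly}\sqrt n$. For $y=0$, use
$$1-e^{-\eta x}=(1-e^{-\beta x})-\sum_{j\ge1}(1-\eta/\beta)^j\pi_j(\beta x).$$
With (7) and (H), this gives $\sigma(w_0)\le U-\mu(1)+\mathsf{poly}\sqrt n$.

In each flexible window $|\gamma(1)|=|\langle v\rangle_0|\le\mathsf{poly}\sqrt n$, and rounding changes the number of atoms by at most one. Also $\sum_j|u_j|\le\sqrt n$. Hence $\mu'(1)\le U+D^{C_0}\sqrt U$ for an absolute constant $C_0\ge0$.

Call the class *large* if $U\ge nD^{2C_0+2}$. If $\mu'(1)>U$, delete the lightest atoms until $U$ remain. At least $U/2$ atoms have rate at most $1$, so we delete a fraction $f\le2D^{C_0}/\sqrt U$ of those.

Put $b_r=\mu'(\pi_r1_{x\le1})\le2n/r!$. On $[0,1]$ the function $\pi_r$ is increasing, and $\Pr[X\ge r]\le e\pi_r$. So the deleted atoms contribute at most $efb_r$ to $\mathbb EW_r$. Apply Lemma 5 to the remaining atoms, using $\min(\pi_{r-1},\pi_r)=\pi_r$ on $[0,1]$. The deletion changes the law of $W$ by at most
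$$\sum_r\frac{efb_r}{\sqrt{b_r/2}}=O(f\sqrt n)=O(1/D).$$
The deleted rates total $O(fn)=O(\sqrt n)$, so closeness to $\nu$ is preserved.

**Small classes.** Now $U\le\mathsf{poly}\cdot n$. Pad $\mu$ and $\nu$ at rate $0$ so that $\mu(1)=\nu(1)=U$. The last constraint of (7) gives (H) for $j=0$.

Run the construction with the index $0$ active in every window. Inequality (2) now holds for all $i$, and $\tau(\sqrt w\,\pi_0(Bx))\le2U\le\mathsf{poly}\cdot n$. So the proof of Lemma 3 also gives (i) for $j=0$. Atoms at rate $0$ play no part in Lemmas 1, 2 and 4. The arguments for (1) and (5) also give $m_1\le\mathsf{poly}\,m_0$ and $1+\zeta_2(\pi_0)\ge m_0/\mathsf{poly}$.

In the final step, put $V_0=\sum_y(\alpha'_y-\alpha_y)(1)$, which is an integer, and $u_0=V_0-V_1$. Then $|u_0|\le\mathsf{neg}\sqrt{m_0}$. Include $j=0$ among the draws from $\zeta_2$. Since $\xi(0)=0$, every estimate in that step is unchanged. The number of atoms changes by $V_0-\sum_{j\ge0}u_j=0$. Discarding the atoms at rate $0$ therefore leaves at most $U$. ∎
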